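\documentclass[final]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\AI}[1]{{}^{A}I^{#1,\beta}_{0+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{On the Best Growth Rate in Gr\"onwall's Inequality
Involving a General Analytic Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the Gr\"onwall inequality of Nda\"{\i}rou and Torres
can be improved for real kernels $k(t)=t^{\alpha-1}A(t^\beta)$, where
$\alpha,\beta>0$ and the analytic function $A$ does not depend on the
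order. The inequality holds exactly when $k\geqslant0$ and
$k*k\leqslant t^\alpha k$. In that case it improves to a Mittag-Leffler
bound that needs no smallness assumption and is uniform in the kernel and
in the time horizon. For $0<\alpha\leqslant2$ we prove that the infimum of
the possible growth constants is $\Gamma(2\alpha)/\Gamma(\alpha)$, the value
given by the Riemann--Liouville kernel. For every $\alpha\geqslant4$ we
construct kernels that force a strictly larger constant, and we show that the
ratio of the two constants tends to $\sqrt2$ as $\alpha\to\infty$. The same
infimum governs the dependence of trajectories on controls.
\end{abstract}

\end{frontmatter}


\section{Introduction}

Gr\"onwall's inequality turns an implicit integral estimate into an explicit
one, and every stability result derived from it inherits its growth rate.
Versions with singular kernels are available for Riemann--Liouville integrals
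\cite{Henry,YGD}, for integrals generated by Bernstein functions
\cite{Ascione}, and, in terms of resolvents, for arbitrary non-negative
kernels \cite{Kalinin}.

A second line of work draws conclusions from a single comparison between a
kernel and its first iterate. Hypotheses of this type control the whole
perturbation series of a transition density \cite{BHJ,BJS,Jak}, and the
inequality $f*f\leqslant f$ alone forces an integrable function to have
integral at most $1/2$ \cite{CJLL}.

The two subjects meet in the fractional calculus with general analytic
kernels of Fernandez, \"Ozarslan and Baleanu \cite{FOB}. On the way to a weak
Pontryagin maximum principle, Nda\"{\i}rou and Torres \cite[Theorem~11]{NT}
state that, for non-negative continuous functions $a,g,u$ on $[0,T]$ with $g$
non-decreasing and $g(T)T^\alpha<1$, the inequality
\begin{equation}
\label{eq:hyp}
u(t)\leqslant a(t)+g(t)\big(\AI{\alpha}u\big)(t),\qquad t\in[0,T],
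\end{equation}
implies
\begin{equation}
\label{eq:NT}
u(t)\leqslant a(t)+\sum_{n=1}^\infty g^n(t)\big(\AI{n\alpha}a\big)(t),
\qquad t\in[0,T].
\end{equation}
The attraction of \eqref{eq:NT} is that the function $A$ appears exactly once
in each term. It is neither replaced by its maximum, as an appeal to
\cite{Henry,YGD} would require, nor hidden in iterated operators, as in
\cite{Kalinin} and in the sequel \cite{NT2}.

Here we ask how far \eqref{eq:NT} can be improved while keeping this feature.
We take $\alpha,\beta>0$ and one real function $A$ for all orders, and we write
$k(t)=t^{\alpha-1}A(t^\beta)$. First, \eqref{eq:NT} needs a hypothesis: it is
valid if and only if $k\geqslant0$ and $k*k\leqslant t^\alpha k$. For these
kernels the condition $g(T)T^\alpha<1$ can be dropped, and the $n$th term can be
multiplied by $C\lambda^n/\Gamma(n\alpha)$, with $C$ and $\lambda$ independent
of $A$ and $T$. Let $\Lambda(\alpha)$ be the infimum of the possible $\lambda$.
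A multiple of the Riemann--Liouville kernel shows that
$\Lambda(\alpha)\geqslant c_\alpha:=\Gamma(2\alpha)/\Gamma(\alpha)$. Our main
result is that
\[
\Lambda(\alpha)=c_\alpha\ \ (0<\alpha\leqslant2),\qquad
\Lambda(\alpha)>c_\alpha\ \ (\alpha\geqslant4),\qquad
\lim_{\alpha\to\infty}\frac{\Lambda(\alpha)}{c_\alpha}=\sqrt2 .
\]
The first range contains all the orders $0<\alpha\leqslant1$ of the control
problems in \cite{NT}. For $\alpha>2$ we obtain bounds rather than an exact
value, and for $2<\alpha<4$ we do not decide whether
$\Lambda(\alpha)=c_\alpha$.

The best earlier estimate known to us is that of Jakubowski \cite{Jak} and of
Bogdan, Jakubowski and Sydor \cite{BJS}, which applies to general forward
kernels. It gives $\Lambda(\alpha)\leqslant\alpha^\alpha$ for
$\alpha\leqslant1$, and so settles the case $\alpha=1$. For $\alpha<1$,
however, $c_\alpha<\alpha^\alpha$, and the ratio tends to $1/2$ as
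$\alpha\to0$. For $\alpha>1$ that estimate gives no finite bound on
$\Lambda(\alpha)$.

Our upper bound rests on a sharp inequality between the mass and the mean of a
measure satisfying $\mu*\mu\leqslant t^\alpha\mu$, a weighted counterpart of the
bound $1/2$ of \cite{CJLL}. Its proof uses the Laplace-transform comparison with
gamma laws that is familiar in reliability theory \cite{Klar,Klefsjo}. The
passage to pointwise estimates uses empirical measures, in the spirit of finite
de Finetti theorems \cite{DF}. The examples for $\alpha\geqslant4$ rely on
Landau's classical oscillation method.

Section~\ref{sec:prelim} collects definitions and known tools. In
Section~\ref{sec:fund} we characterize the kernels for which \eqref{eq:NT} holds
(Theorem~\ref{thm:crit}) and reduce lower bounds for $\Lambda(\alpha)$ to the
construction of continuous kernels (Lemma~\ref{lem:test}).
Section~\ref{sec:main} contains the main result (Theorem~\ref{thm:main}) and its
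consequence for control systems (Corollary~\ref{cor:control}).


\section{Preliminaries}
\label{sec:prelim}

Throughout, $\alpha$ and $\beta$ are positive real numbers.

\begin{definition}[See \cite{FOB}]
\label{def:FOB}
Let $T>0$ and let $A$ be a power series with real coefficients and radius of
convergence greater than $T^\beta$. The fractional integral of order $\gamma>0$
with general analytic kernel $A$ is
\[
\big(\AI{\gamma}x\big)(t):=\int_0^t(t-s)^{\gamma-1}
A\big((t-s)^\beta\big)x(s)\,ds,\qquad t\in[0,T].
\]
\end{definition}

\begin{notation}
We denote convolution on the half-line by $*$, convolution powers by $k^{*n}$,
and the Laplace transform by $\widehat k$. To $\varphi\in C[0,T]$ and a constant
$g\geqslant0$ we associate
\[
k(t):=t^{\alpha-1}\varphi(t),\qquad r_g:=\sum_{n=1}^\infty g^nk^{*n}.
\]
When $A$ is given, $\varphi(t)=A(t^\beta)$. We also put
\[
Q(\varphi,\chi)(t):=\int_0^1\big(x(1-x)\big)^{\alpha-1}
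\varphi(tx)\,\chi\big(t(1-x)\big)\,dx,
\]
so that $k*k=t^{2\alpha-1}Q(\varphi,\varphi)$, and
\[
c_\alpha:=\frac{\Gamma(2\alpha)}{\Gamma(\alpha)},\qquad
B:=Q(1,1)=\frac{\Gamma(\alpha)}{c_\alpha}.
\]
A Gr\"onwall triple is a triple $(a,g,u)$ of non-negative continuous functions
on $[0,T]$, with $g$ non-decreasing, that satisfies \eqref{eq:hyp}.
\end{notation}

The next lemma is classical (cf. \cite{Kalinin,YGD}).

\begin{lemma}[Resolvent formula]
\label{lem:res}
The function $t^{1-\alpha}r_g(t)$ is continuous on $[0,T]$ and depends
continuously on $\varphi$ in the uniform norm. If
$\varphi(t)=A(t^\beta)\geqslant0$, then every Gr\"onwall triple satisfies
\[
u(t)\leqslant a(t)+(r_{g(t)}*a)(t).
\]
For constant $g\geqslant0$ and any continuous $a\geqslant0$, the function
$u=a+r_g*a$ gives equality in \eqref{eq:hyp}.
\end{lemma}

\begin{proof}
The function $t^{1-n\alpha}k^{*n}(t)$ is the integral of
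$\prod_i x_i^{\alpha-1}\varphi(tx_i)$ over the simplex $x_1+\dots+x_n=1$. It is
therefore continuous in $(t,\varphi)$ and bounded by
$(\|\varphi\|_\infty\Gamma(\alpha))^n/\Gamma(n\alpha)$, which gives the first
claim. For the second, fix $t$ and iterate the inequality
$u\leqslant a+g(t)\,k*u$ on $[0,t]$. The remainder $g^n(t)\,k^{*n}*u$ tends to
zero by the same bound. The last claim follows from $r_g=gk+gk*r_g$.
\end{proof}

We shall repeatedly use the following localization: if $\rho$ is continuous and
integrable on $(0,T]$, and $(\rho*a)(T)\geqslant0$ for all continuous
$a\geqslant0$ with $a(T)=0$, then $\rho\geqslant0$.

The Mittag-Leffler function
$E_{\alpha,\alpha}(x)=\sum_{j\geqslant0}x^j/\Gamma(j\alpha+\alpha)$ is positive
on $[0,\infty)$ and satisfies (see \cite{GKMR})
\begin{equation}
\label{eq:ML}
\log E_{\alpha,\alpha}(x)\sim x^{1/\alpha}\qquad(x\to+\infty).
\end{equation}

\begin{theorem}[Landau; see {\cite[Chapter~II, \S5]{Widder}}]
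\label{thm:Landau}
If $f\geqslant0$ and $\int_0^\infty e^{-zx}f(x)\,dx$ has a finite abscissa of
convergence $\sigma$, then the real point $z=\sigma$ is a singularity of the
function that this integral defines.
\end{theorem}


\section{Fundamental Properties}
\label{sec:fund}

\begin{definition}
\label{def:adm}
A function $\varphi\in C[0,T]$ is admissible if $\varphi\geqslant0$ and
$Q(\varphi,\varphi)\leqslant\varphi$ or, equivalently, if
\begin{equation}
\label{eq:adm}
k\geqslant0\quad\text{and}\quad(k*k)(t)\leqslant t^\alpha k(t),
\qquad0<t\leqslant T.
\end{equation}
We call $A$ admissible when $\varphi(t)=A(t^\beta)$ is admissible.
\end{definition}

\begin{theorem}[Validity criterion]
\label{thm:crit}
Let $A$ be as in Definition~\ref{def:FOB}. Inequality \eqref{eq:NT} holds for
all Gr\"onwall triples with $g(T)T^\alpha<1$ if and only if $A$ is admissible.
\end{theorem}

\begin{proof}
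Under \eqref{eq:adm} we have
$k^{*(n+1)}\leqslant(t^\alpha k)*k^{*(n-1)}$ for $n\geqslant2$, and hence
\begin{equation}
\label{eq:crude}
k^{*(n+1)}(t)\leqslant t^\alpha k^{*n}(t),\qquad n\geqslant1.
\end{equation}
Thus $k^{*n}\leqslant t^{n\alpha-1}\varphi$, and Lemma~\ref{lem:res} gives
\eqref{eq:NT}.

Conversely, for a constant $g\in(0,T^{-\alpha})$, inequality \eqref{eq:NT} reads
$u\leqslant a+\rho_g*a$, where $\rho_g(t)=gk(t)/(1-gt^\alpha)$. Taking $u=0$ and
localizing, we get $\rho_g\geqslant0$, so $k\geqslant0$. Taking $u=a+r_g*a$, we
get $r_g\leqslant\rho_g$. In particular,
$k*k\leqslant t^\alpha k/(1-gt^\alpha)$, and we let $g\to0$.
\end{proof}

\begin{example}
\label{ex:fail}
Let $\alpha=1/2$, $A\equiv1$, $a=g\equiv1$ and $T<1$. Equality in
\eqref{eq:hyp} holds for $u(t)=1+2\sqrt t+\pi t+O(t^{3/2})$, while the
right-hand side of \eqref{eq:NT} is $1+2\sqrt t+t+O(t^{3/2})$. So \eqref{eq:NT}
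fails. The proof in \cite{NT} invokes the semigroup property, which does not
hold in general when the same $A$ is used at every order.
\end{example}

\begin{remark}
\label{rem:M}
For positive kernels, admissibility is a normalization. If $\varphi>0$ on
$[0,T]$ and $M:=\max Q(\varphi,\varphi)/\varphi$, then $\varphi/M$ is
admissible. Equality in \eqref{eq:adm} holds for the Riemann--Liouville kernel
$k=c_\alpha t^{\alpha-1}/\Gamma(\alpha)$, that is, for $\varphi=1/B$, and also
for $\varphi=e^{\sigma t}/B$ with $\sigma\in\mathbb R$.
\end{remark}

The next lemma lets us build examples without worrying about analyticity.

\begin{lemma}[Density of analytic kernels]
\label{lem:dense}
Every admissible $\varphi\in C[0,T]$ is a uniform limit of functions
$A(t^\beta)$, where $A$ is an admissible polynomial.
\end{lemma}

\begin{proof}
The strict inequalities $\chi>0$ and $Q(\chi,\chi)<\chi$ on $[0,T]$ define an
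open subset of $C[0,T]$, and polynomials in $t^\beta$ are dense in $C[0,T]$. It
is therefore enough to approximate $\varphi$ by elements of this open set.

If $\varphi(0)>0$, then $\varphi>0$ everywhere, because $Q(\varphi,\varphi)$
would be positive at a first zero of $\varphi$. In this case we take
$\chi=(1-\delta)\varphi$ with small $\delta>0$.

If $\varphi(0)=0$, we choose $\sigma$ so large that
$4B\varphi\leqslant v$ on $[0,T]$, where $v(t)=e^{\sigma t}$. Then $Q(v,v)=Bv$
and $2Q(\varphi,v)\leqslant v/2$. The positive function
$\chi=(1-\delta)\varphi+\delta v$ satisfies
\[
Q(\chi,\chi)\leqslant(1-\delta)\varphi+\delta\big(\tfrac12+\delta B\big)v<\chi
\]
for all small $\delta>0$.
\end{proof}

\begin{definition}
\label{def:Lambda}
The growth constant $\Lambda(\alpha)$ is the infimum of the numbers $\lambda>0$
for which there is a constant $C$ such that
\begin{equation}
\label{eq:G}
u(t)\leqslant a(t)+C\sum_{n=1}^\infty\frac{\lambda^ng^n(t)}{\Gamma(n\alpha)}
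\big(\AI{n\alpha}a\big)(t),\qquad t\in[0,T],
\end{equation}
for every $T>0$, every admissible $A$ and every Gr\"onwall triple.
\end{definition}

\begin{lemma}[Exponential form]
\label{lem:exp}
The number $\Lambda(\alpha)$ is also the infimum of the $\lambda>0$ for which
there is a constant $C$ such that
\begin{equation}
\label{eq:exp}
r_g(t)\leqslant Cg\,k(t)\exp\big((\lambda g)^{1/\alpha}t\big),
\qquad0<t\leqslant T,
\end{equation}
for all $T,g>0$ and all admissible $\varphi\in C[0,T]$. In particular, it does
not depend on $\beta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:res} and localization, \eqref{eq:G} holds for all Gr\"onwall
triples if and only if
$r_g(t)\leqslant C\lambda g\,k(t)E_{\alpha,\alpha}(\lambda gt^\alpha)$ for all
constants $g>0$. By Lemmas~\ref{lem:res} and~\ref{lem:dense}, this bound passes
from admissible $A$ to all admissible $\varphi$. Finally, \eqref{eq:ML} shows
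that for each $\theta>1$ the quotients
$E_{\alpha,\alpha}(x)/\exp((\theta x)^{1/\alpha})$ and
$\exp(x^{1/\alpha})/E_{\alpha,\alpha}(\theta x)$ are bounded on $[0,\infty)$.
\end{proof}

\begin{lemma}[Test kernels]
\label{lem:test}
Let $\varphi\in C[0,\infty)$ be admissible on every interval $[0,T]$, and suppose
that $\widehat k(s)<\infty$ for all $s>0$. Then
$\Lambda(\alpha)\geqslant s^\alpha\widehat k(s)$ for all $s>0$. In particular,
$\Lambda(\alpha)\geqslant c_\alpha$.
\end{lemma}

\begin{proof}
Let $\lambda$ be such that \eqref{eq:exp} holds, and let
$0<g<s^\alpha/\lambda$. Then
\[
\sum_{n=1}^\infty g^n\,\widehat k(s)^n=\widehat{r_g}(s)
\leqslant Cg\,\widehat k\big(s-(\lambda g)^{1/\alpha}\big)<\infty,
\]
so $g\,\widehat k(s)<1$. Letting $g\to s^\alpha/\lambda$ gives
$s^\alpha\widehat k(s)\leqslant\lambda$. For $\varphi=1/B$ we have
$s^\alpha\widehat k(s)=c_\alpha$.
\end{proof}


\section{Main Results}
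\label{sec:main}

\begin{theorem}[Growth constant in Gr\"onwall's inequality]
\label{thm:main}
For every $\alpha>0$,
\[
c_\alpha\leqslant\Lambda(\alpha)\leqslant(4\alpha/e)^\alpha .
\]
Moreover:
\begin{itemize}
\item[(i)] $\Lambda(\alpha)=c_\alpha$ if $0<\alpha\leqslant2$;
\item[(ii)] $\Lambda(\alpha)>c_\alpha$ if $\alpha\geqslant4$;
\item[(iii)] $\Lambda(\alpha)\sim(4\alpha/e)^\alpha\sim\sqrt2\,c_\alpha$
as $\alpha\to\infty$.
\end{itemize}
\end{theorem}

The bound $\Lambda(\alpha)\geqslant c_\alpha$ is in Lemma~\ref{lem:test}. We
prove (i) in Section~\ref{sec:small}, (ii) in Section~\ref{sec:four}, and the
general upper bound together with (iii) in Section~\ref{sec:large}.


\subsection{Orders at most two}
\label{sec:small}

The first step is an inequality for measures.

\begin{lemma}[Mass and mean]
\label{lem:mass}
Let $0<\alpha\leqslant2$ and $z>0$. Let $p$ be a probability measure on
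$[0,\infty)$ with finite mean $m$. If $z\,p*p\leqslant t^\alpha p$ as measures,
then
\[
z\leqslant c_\alpha(m/\alpha)^\alpha .
\]
Gamma laws of shape $\alpha$ give equality in both inequalities.
\end{lemma}

\begin{proof}
The hypothesis forces $p(\{0\})=0$. For small $\epsilon>0$, the measure $p$
conditioned on $[\epsilon,\infty)$ satisfies the same hypothesis with $z$
replaced by $z\,p([\epsilon,\infty))$, and its mean tends to $m$ as
$\epsilon\to0$. So we may assume that $p$ is supported in $[\epsilon,\infty)$.

For $s\geqslant0$ put $L(s)=\int e^{-st}\,dp(t)$ and $N(s)=L(s)^{-1/\alpha}$.
The derivative $N'=-NL'/(\alpha L)$ is continuous on $[0,\infty)$, and
$N'\geqslant\epsilon N/\alpha\to\infty$ as $s\to\infty$. Hence $N'$ attains its
minimum at some $s_0\geqslant0$. With $\theta=N'(s_0)/N(s_0)$, we obtain
\begin{equation}
\label{eq:touch}
N(s_0+h)\geqslant N(s_0)(1+\theta h),\qquad h\geqslant0.
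\end{equation}

Let $X,X'$ be independent with law $e^{-s_0t}\,dp(t)/L(s_0)$, and let $Y$ have
the gamma law of shape $\alpha$ and scale $\theta$. Then
$\E X=\alpha\theta=\E Y$, and \eqref{eq:touch} says that
\[
\E e^{-hX}\leqslant(1+\theta h)^{-\alpha}=\E e^{-hY},\qquad h\geqslant0.
\]
For $1<\gamma<2$, the power $x^\gamma$ is a positive constant times
$\int_0^\infty(e^{-hx}-1+hx)h^{-1-\gamma}\,dh$. Therefore
\begin{equation}
\label{eq:mom}
\E X^\gamma\leqslant\E Y^\gamma
=\theta^\gamma\,\frac{\Gamma(\alpha+\gamma)}{\Gamma(\alpha)},
\qquad1<\gamma\leqslant2,
\end{equation}
where the case $\gamma=2$ follows from Fatou's lemma.

Integrating the hypothesis against $e^{-s_0t}f(t)$, with $f\geqslant0$, gives
\[
zL(s_0)\,\E f(X+X')\leqslant\E\big[X^\alpha f(X)\big].
\]
If $1<\alpha\leqslant2$, we take $f=1$ and use \eqref{eq:mom} with
$\gamma=\alpha$. If $0<\alpha\leqslant1$, we take $f(x)=x$ and
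$\gamma=1+\alpha$, noting that $\E(X+X')=2\alpha\theta$ and
$\Gamma(2\alpha+1)=2\alpha\Gamma(2\alpha)$. In both cases we find
$zL(s_0)\leqslant c_\alpha\theta^\alpha$, and so
\[
z\leqslant c_\alpha N'(s_0)^\alpha\leqslant c_\alpha N'(0)^\alpha
=c_\alpha(m/\alpha)^\alpha .
\]
Finally, the law $q$ of $Y$ satisfies $c_\alpha\theta^\alpha\,q*q=t^\alpha q$.
\end{proof}

Inequality \eqref{eq:G} requires a pointwise comparison of $k^{*n}(t)$ with
$k(t)$, uniformly over kernels that have no common modulus of continuity. We
obtain it by testing \eqref{eq:adm}, inside the integral that defines
$k^{*(n+1)}$, against a function that depends on the empirical distribution of
the remaining variables.

\begin{theorem}[Consecutive convolution powers]
\label{thm:ratio}
Let $0<\alpha\leqslant2$ and $\lambda>c_\alpha$. There is
$n_0=n_0(\alpha,\lambda)$ such that, for every $T>0$ and every admissible
$\varphi\in C[0,T]$,
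\begin{equation}
\label{eq:ratio}
k^{*(n+1)}(t)\leqslant\lambda\Big(\frac{t}{n\alpha}\Big)^{\alpha}k^{*n}(t),
\qquad n\geqslant n_0,\quad0<t\leqslant T.
\end{equation}
\end{theorem}

\begin{proof}
Put $z=\lambda\alpha^{-\alpha}$. Replacing $\varphi$ by $\varphi(\tau\,\cdot)$
preserves admissibility and replaces $k^{*m}$ by
$\tau^{1-m\alpha}k^{*m}(\tau\,\cdot)$. Choosing $\tau=t/n$, we reduce
\eqref{eq:ratio} to
\begin{equation}
\label{eq:goal}
k^{*(n+1)}(n)\leqslant z\,k^{*n}(n).
\end{equation}

\emph{Step 1: a test function.} Let $\mathcal P$ be the set of probability
measures on $[0,\infty)$ with mean at most $1$. It is tight and weakly closed,
hence compact in the Prokhorov metric. By Lemma~\ref{lem:mass}, no
$p\in\mathcal P$ satisfies $z\,p*p\leqslant t^\alpha p$. So for each
$p\in\mathcal P$ there is a continuous, compactly supported $\psi\geqslant0$ on
$[0,\infty)$ with $\int v^\alpha\psi\,dp<z\int\psi\,d(p*p)$. Multiplying $\psi$
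by a constant, we arrange that
\begin{equation}
\label{eq:open}
\int v^\alpha\psi(v)\,dp(v)<z,\qquad\iint\psi(v+w)\,dp(v)\,dp(w)>1.
\end{equation}
For fixed $\psi$ both integrals are continuous in $p$. Thus $\mathcal P$ has a
finite open cover $(U_l)$, with functions $\psi_l$ that satisfy \eqref{eq:open}
for all $p\in U_l$. Let $(\chi_l)$ be a continuous partition of unity
subordinate to this cover, and define
\[
\Psi(v,p)=\sum_l\chi_l(p)\psi_l(v)\geqslant0.
\]
By compactness there is $\delta>0$ such that, for all $p\in\mathcal P$,
\begin{equation}
\label{eq:Psi}
\begin{gathered}
\int v^\alpha\Psi(v,p)\,dp(v)\leqslant z-\delta,\\
\iint\Psi(v+w,p)\,dp(v)\,dp(w)\geqslant1+\delta.
\end{gathered}
\end{equation}
The function $(1+v^\alpha)\Psi(v,p)$ is bounded, and it is uniformly continuous
in $p$, uniformly in $v$. Note that $\Psi$ and $\delta$ depend only on $\alpha$
and $\lambda$.

\emph{Step 2: testing the hypothesis.} Let $n\geqslant2$. For $m\in\{n,n+1\}$
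consider the simplex and the measure
\[
S_m=\Big\{x\in(0,\infty)^m:\sum_ix_i=n\Big\},\qquad
d\mu_m=\prod_{i=1}^mk(x_i)\,dx_2\cdots dx_m .
\]
The measure $\mu_m$ is invariant under permutations of the coordinates, and its
total mass is $k^{*m}(n)$. For $y\in(0,\infty)^{n-1}$ with $\sum_iy_i<n$, set
\[
q(y)=\frac1n\Big(\delta_0+\sum_{i=1}^{n-1}\delta_{y_i}\Big)\in\mathcal P,
\]
where $\delta_v$ is the unit mass at $v$. Write \eqref{eq:adm} at the point
$v=n-\sum_iy_i$, multiply it by $\Psi(v,q(y))\prod_ik(y_i)$, and integrate in
$y$. The result is
\begin{equation}
\label{eq:tested}
\int_{S_{n+1}}\Psi\big(x_1+x_2,q(x^{1,2})\big)\,d\mu_{n+1}
\leqslant\int_{S_n}x_1^\alpha\,\Psi\big(x_1,q(x^{1})\big)\,d\mu_n ,
\end{equation}
where $x^{i}$ and $x^{i,j}$ denote the vector $x$ with the indicated coordinates
deleted.

\emph{Step 3: symmetrization.} By permutation invariance, the two integrands in
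\eqref{eq:tested} may be replaced by
\begin{align*}
F_{n+1}(x)&=\frac1{n(n+1)}\sum_{i\neq j}\Psi\big(x_i+x_j,q(x^{i,j})\big),\\
G_n(x)&=\frac1n\sum_ix_i^\alpha\,\Psi\big(x_i,q(x^i)\big).
\end{align*}
For $x\in S_m$, the empirical measure $p_x=\frac1m\sum_i\delta_{x_i}$ lies in
$\mathcal P$. Each measure $q(\cdot)$ in these sums differs from $p_x$ by at
most $2/n$ on every Borel set, and hence in the Prokhorov metric. Including the
terms $i=j$ in the first average changes it by $O(1/n)$. Consequently,
\begin{align*}
F_{n+1}(x)&=\iint\Psi(v+w,p_x)\,dp_x(v)\,dp_x(w)+o(1),\\
G_n(x)&=\int v^\alpha\Psi(v,p_x)\,dp_x(v)+o(1)
\end{align*}
as $n\to\infty$, uniformly in $x$. Neither function involves $k$. By
\eqref{eq:Psi}, there is $n_0(\alpha,\lambda)$ such that $F_{n+1}\geqslant1$ and
$G_n\leqslant z$ for $n\geqslant n_0$. Now \eqref{eq:tested} gives
\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
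Let $\lambda>c_\alpha$. Using \eqref{eq:crude} below $n_0$ and \eqref{eq:ratio}
from $n_0$ on, we get
\[
k^{*n}(t)\leqslant
\frac{C_1\lambda^n}{\alpha^{n\alpha}\,((n-1)!)^{\alpha}}\;
t^{n\alpha-1}\varphi(t),\qquad n\geqslant1,
\]
with $C_1=C_1(\alpha,\lambda)$. By Stirling's formula, the denominator equals
$\Gamma(n\alpha)e^{o(n)}$. Lemma~\ref{lem:res} then yields \eqref{eq:G} with any
$\lambda'>\lambda$ in place of $\lambda$. Hence
$\Lambda(\alpha)\leqslant c_\alpha$.
\end{proof}

\begin{remark}
\label{rem:BJS}
For convolution kernels, \cite[Theorem~3]{BJS} says that
$k*k\leqslant(\eta+q(t))k$, with $\eta\geqslant0$ and $q\geqslant0$
superadditive, implies $k^{*(n+1)}\leqslant(\eta+q(t)/n)k^{*n}$. For
$\alpha\leqslant1$, bounding $t^\alpha$ by its tangent lines gives
\eqref{eq:ratio} with $\lambda=\alpha^\alpha$. Since $c_\alpha$ is the moment of
order $\alpha$ of a gamma law with shape and mean $\alpha$, Jensen's inequality
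shows that $c_\alpha<\alpha^\alpha$ for $\alpha<1$. At $\alpha=1/2$, for
instance, the limiting exponent in \eqref{eq:exp} drops from $g^2t/2$ to the
optimal $g^2t/\pi$. For $\alpha>1$ the factor $\eta+q(t)/n$ is at least
$t^\alpha/n$, whereas \eqref{eq:ratio} has order $t^\alpha/n^\alpha$.
\end{remark}

\begin{remark}
Because $n_0$ comes from a compactness argument, our constant $C$ is not
explicit. For $\alpha=1$ the infimum $\Lambda(\alpha)$ is attained, by
Remark~\ref{rem:BJS}. We do not claim that it is attained in general.
\end{remark}


\subsection{Orders at least four}
\label{sec:four}

We now perturb the Riemann--Liouville kernel. The linearization of
\eqref{eq:adm} at this kernel is governed by the equation
\begin{equation}
\label{eq:char}
R(\zeta)=\kappa,\qquad\text{where}\quad
R(\zeta):=\frac{\Gamma(\zeta+\alpha)}{\Gamma(\zeta)},\quad
\kappa:=R(\alpha+1)=2c_\alpha .
\end{equation}
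The function $R$ is holomorphic for $\re\zeta>-\alpha$.

\begin{lemma}[Complex roots]
\label{lem:roots}
Let $\alpha\geqslant4$ and $x_0=(1-\alpha)/2$. In the strip
$x_0\leqslant\re\zeta<\alpha+1$, equation \eqref{eq:char} has finitely many
roots. They are simple and non-real, and there is at least one.
\end{lemma}

\begin{proof}
On $(0,\infty)$ the function $R$ is positive and strictly increasing. For
$x_0\leqslant x\leqslant0$, the reflection formula and the log-convexity of
$\Gamma$ give
\[
|R(x)|\leqslant\frac{\Gamma(x+\alpha)\Gamma(1-x)}{\pi}
\leqslant\frac{\Gamma(\alpha)}{\pi}<\Gamma(\alpha+1)\leqslant\kappa .
\]
Thus $|R|<\kappa$ on $[x_0,\alpha+1)$, and there are no real roots in the strip.

For $x\geqslant x_0$ and $y>0$ we have
\[
\frac{\partial}{\partial y}\log|R(x+iy)|
=\sum_{j=0}^\infty\left(\frac{y}{(x+j)^2+y^2}
-\frac{y}{(x+j+\alpha)^2+y^2}\right)>0,
\]
because $|x+j|<x+j+\alpha$. So the non-real roots are simple. By Stirling's
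formula, $|R|\to\infty$ uniformly in the closed strip as $|y|\to\infty$, so
there are finitely many roots.

It also follows that for each $x\in[x_0,\alpha+1]$ there is a unique
$y(x)\geqslant0$ with $|R(x+iy(x))|=\kappa$. The function $y(\cdot)$ is bounded
and has closed graph, so it is continuous. It vanishes only at $x=\alpha+1$.
Along the curve $x+iy(x)$, a continuous argument of $R$ is
\[
\Theta(\zeta)=\im\big(\log\Gamma(\zeta+\alpha)-\log\Gamma(\zeta)\big),
\]
where $\log\Gamma$ is the branch on $\mathbb C\setminus(-\infty,0]$ that is real
on $(0,\infty)$. At the right end of the curve, $\Theta=0$. It remains to show
that $\Theta\geqslant2\pi$ at the left end, for then $\Theta=2\pi$ at some point
of the curve, and that point is a root.

At the left end $\zeta=x_0+iy$, the number $\zeta+\alpha$ is the complex
conjugate of $1-\zeta$. In the upper half-plane the reflection formula takes
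the form
\[
\log\Gamma(\zeta)+\log\Gamma(1-\zeta)
=\log2\pi+i\pi\big(\zeta-\tfrac12\big)-\log\big(1-e^{2\pi i\zeta}\big),
\]
with the principal logarithm on the right, as one checks by letting
$\zeta\to1/2$. Hence
\[
\Theta(x_0+iy)=\frac{\pi\alpha}{2}+\arg\big(1+e^{-2\pi y}e^{-i\pi\alpha}\big).
\]
The last term is at least $-\pi(\alpha-4)/2$ if $4\leqslant\alpha<5$, and it is
greater than $-\pi/2$ if $\alpha\geqslant5$. In both cases
$\Theta(x_0+iy)\geqslant2\pi$.
\end{proof}

\begin{example}
For $\alpha=4$, equation \eqref{eq:char} is
$\zeta(\zeta+1)(\zeta+2)(\zeta+3)=1680$. Its roots are $5$, $-8$ and
$(-3\pm i\sqrt{159})/2$. The last two lie on the left edge of the strip.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\xi$ have the beta law with parameters $(\alpha,\alpha)$, and let $Y$ have
the gamma law of shape $\alpha$ and scale $1$. For $\re z>-\alpha$ put
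\[
D(z):=1-2\,\E\xi^z=1-\frac{\kappa}{R(\alpha+z)} .
\]
By Lemma~\ref{lem:roots} there is $b\in(0,1)$ such that $D$ has no zeros with
$0<|\re z|\leqslant b$. Moreover, $D(z)\to1$ as $|\im z|\to\infty$ with
$|\re z|\leqslant b$.

\emph{Step 1: the perturbation.} Define the real function
\[
\eta(t)=\frac1{2\pi i}\int_{\re z=b}\frac{e^{z^2}t^z}{D(z)}\,dz,\qquad t>0.
\]
Since $\eta(t)=O(t^b)$, it extends continuously to $t=0$ with $\eta(0)=0$. Moving
the contour to $\re z=-b$ crosses at most finitely many poles, all simple and
purely imaginary. This writes $\eta$ as a finite linear combination of functions
$t^{iy}$, $y\in\mathbb R$, plus $O(t^{-b})$. Hence $\eta$ is bounded. By
Fubini's theorem,
\begin{equation}
\label{eq:super}
\eta(t)-2\,\E\eta(t\xi)=\frac1{2\pi i}\int_{\re z=b}e^{z^2}t^z\,dz
=\frac{e^{-(\log t)^2/4}}{2\sqrt\pi}\geqslant0 .
\end{equation}

\emph{Step 2: a change of sign.} We claim that $H(s):=\E\eta(Y/s)$ is positive
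for some $s>0$. Since $\E Y^z=\Gamma(\alpha+z)/\Gamma(\alpha)$, we have
\[
H(s)=\frac1{2\pi i}\int_{\re z=b}W(z)s^{-z}\,dz,\qquad
W(z):=\frac{e^{z^2}\,\Gamma(2\alpha+z)}
{\Gamma(\alpha)\big(R(\alpha+z)-\kappa\big)} .
\]
The contour may be moved to any line $\re z=x$ with $0<x\leqslant b$, so that
$H(s)=O(s^{-x})$ for each such $x$. Mellin inversion gives
\begin{equation}
\label{eq:Mellin}
W(z)=\int_0^\infty H(s)s^{z-1}\,ds,\qquad0<\re z<b,
\end{equation}
with absolute convergence. By Lemma~\ref{lem:roots}, the meromorphic function
$W$ has no pole on the real interval $[x_0-\alpha,1)$.

Suppose that $H\leqslant0$. We apply Theorem~\ref{thm:Landau}, in the variable
$|\log s|$, to the parts of \eqref{eq:Mellin} over $(0,1)$ and over
$(1,\infty)$. It shows that neither abscissa of convergence lies in
$[x_0-\alpha,1)$. The integral is then holomorphic in an open strip containing
$x_0-\alpha\leqslant\re z<1$, so $W$ has no pole there. This contradicts
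Lemma~\ref{lem:roots} and proves the claim.

\emph{Step 3: the kernel.} Divide $\eta$ and $H$ by $\sup|\eta|$, so that
$|\eta|\leqslant1$. For $0<\epsilon\leqslant1/2$ let
\[
\varphi=\frac{1+\epsilon\eta}{B(1+2\epsilon^2)}>0 .
\]
The variables $\xi$ and $1-\xi$ have the same law. Using the inequality in
\eqref{eq:super} and $1+\epsilon\eta\geqslant1/2$, we obtain
\begin{align*}
Q(\varphi,\varphi)(t)
&=\frac{1+2\epsilon\,\E\eta(t\xi)
+\epsilon^2\,\E\big[\eta(t\xi)\,\eta(t(1-\xi))\big]}{B(1+2\epsilon^2)^2}\\
&\leqslant\frac{1+\epsilon\eta(t)+\epsilon^2}{B(1+2\epsilon^2)^2}
\leqslant\varphi(t).
\end{align*}
So $\varphi$ is bounded and admissible on $[0,\infty)$. Choose $s$ with
$H(s)>0$. Lemma~\ref{lem:test} gives
\[
\Lambda(\alpha)\geqslant s^\alpha\widehat k(s)
=c_\alpha\,\frac{1+\epsilon H(s)}{1+2\epsilon^2},
\]
and the right-hand side exceeds $c_\alpha$ for small $\epsilon$.
\end{proof}


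\subsection{Large orders}
\label{sec:large}

\begin{lemma}[General upper bound]
\label{lem:upper}
For every $\alpha>0$, $\Lambda(\alpha)\leqslant(4\alpha/e)^\alpha$.
\end{lemma}

\begin{proof}
Let $\varphi$ be admissible, $n\geqslant2$ and $m=\lfloor n/2\rfloor$. Apply
\eqref{eq:adm} to $m$ disjoint pairs of factors in $k^{*n}$. A product of $m$
positive numbers with sum at most $t$ is at most $(t/m)^m$, so
\[
k^{*n}(t)\leqslant(t/m)^{m\alpha}\,k^{*(n-m)}(t).
\]
Therefore $k^{*n}\leqslant d_n^\alpha\,t^{n\alpha-1}\varphi$, where $d_1=1$ and
$d_n=m^{-m}d_{n-m}$. The numbers $e_n=d_n(n/4)^n$ satisfy
\[
\frac{e_n}{e_{n-m}}=\frac{n^n}{m^m(n-m)^{n-m}}\,4^{-m}
\leqslant2^{n-2m}\leqslant2 .
\]
The recursion reaches $e_1=1/4$ after $\lceil\log_2n\rceil$ steps, so
$e_n\leqslant n$. By Stirling's formula,
$\limsup_n\big(\Gamma(n\alpha)d_n^\alpha\big)^{1/n}\leqslant(4\alpha/e)^\alpha$.
The result now follows from Lemma~\ref{lem:res}.
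\end{proof}

For large $\alpha$, kernels concentrated near the positive integers almost
attain this bound.

\begin{lemma}[Lattice kernels]
\label{lem:lattice}
Let $\alpha>1$, and define $\delta>0$ by
$\delta^2=\int_0^1(4x(1-x))^{\alpha-1}\,dx$. Then
\[
\Lambda(\alpha)\geqslant\frac{(4\alpha/e)^\alpha}{(1+\delta)(1+4\delta)} .
\]
\end{lemma}

\begin{proof}
Put
\[
K_j=\frac{(4j)^\alpha}{(1+4\delta)(1+j\delta)},\qquad j\geqslant1.
\]
Fix $j\geqslant2$, and write $v=j\delta$ and $w_i=4i(j-i)/j^2\in(0,1]$ for
$0<i<j$. Then
\[
(1+4\delta)\frac{K_iK_{j-i}}{j^\alpha K_j}
=\frac{w_i^\alpha(1+v)}{1+v+v^2w_i/4}
\leqslant w_i^{\alpha-1}\frac{1+v}{(1+v/2)^2} .
\]
The function $(4x(1-x))^{\alpha-1}$ is unimodal with maximum $1$, so
$\sum_iw_i^{\alpha-1}\leqslant1+j\delta^2=1+v\delta$. Also
$(1+v)(1+v\delta)\leqslant(1+4\delta)(1+v/2)^2$. It follows that
\[
\sum_{i=1}^{j-1}K_iK_{j-i}\leqslant j^\alpha K_j .
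\]

Let $\omega$ be a continuous probability density supported in $[1,1+\epsilon]$,
and let $k=\sum_{j\geqslant1}K_j\omega^{*j}$. Since $\omega^{*j}$ vanishes on
$[0,j]$, the sum is locally finite, $\varphi=t^{1-\alpha}k$ is continuous on
$[0,\infty)$, and
\[
k*k\leqslant\sum_{j\geqslant1}j^\alpha K_j\,\omega^{*j}\leqslant t^\alpha k .
\]
For $s>0$ we have
$K_1e^{-(1+\epsilon)s}\leqslant\widehat k(s)\leqslant\sum_jK_je^{-js}<\infty$.
We apply Lemma~\ref{lem:test} with $s=\alpha$ and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By dominated convergence, $\delta\to0$ as $\alpha\to\infty$. Hence
Lemmas~\ref{lem:upper} and~\ref{lem:lattice} give
$\Lambda(\alpha)\sim(4\alpha/e)^\alpha$. Stirling's formula gives
$c_\alpha\sim(4\alpha/e)^\alpha/\sqrt2$.
\end{proof}


\subsection{Dependence of trajectories on controls}

In \cite[Lemma~13]{NT}, inequality \eqref{eq:NT} is applied to a control system
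in integral form,
\begin{equation}
\label{eq:system}
x(t)=x(0)+\AI{\alpha}\big[f(\cdot,x(\cdot),v(\cdot))\big](t),\qquad t\in[0,T],
\end{equation}
under a smallness condition on the Lipschitz constant of $f$.
Theorem~\ref{thm:main} gives an estimate on every horizon, with the best
possible uniform rate.

\begin{corollary}
\label{cor:control}
Let $\lambda>\Lambda(\alpha)$; for $0<\alpha\leqslant2$ this means
$\lambda>\Gamma(2\alpha)/\Gamma(\alpha)$. There is $C=C(\alpha,\lambda)$ with
the following property. Suppose that $A/M$ is admissible for some $M>0$, and that
$f$ is continuous and Lipschitz in the state and in the control, with constants
$L_1,L_2>0$. Let $x_1,x_2$ be continuous solutions of \eqref{eq:system} with the
same initial value and with piecewise continuous controls $v_1,v_2$. Then
\[
\|x_1(t)-x_2(t)\|\leqslant CL_2\int_0^tk(t-s)\,
e^{(\lambda ML_1)^{1/\alpha}(t-s)}\,\|v_1(s)-v_2(s)\|\,ds .
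\]
For $0<\lambda<\Lambda(\alpha)$ no such constant exists, even for scalar linear
systems with polynomial $A$.
\end{corollary}

\begin{proof}
The functions $a=L_2\,k*\|v_1-v_2\|$, $g=L_1$ and $u=\|x_1-x_2\|$ form a
Gr\"onwall triple. By Lemma~\ref{lem:res},
\[
u\leqslant a+r_{L_1}*a=\frac{L_2}{L_1}\,r_{L_1}*\|v_1-v_2\| .
\]
The estimate follows from \eqref{eq:exp}, applied to the kernel $k/M$ with
$g=ML_1$.

Conversely, take $M=1$, $f=gx+v$, $x(0)=0$, $v_2=0$ and a continuous
$v_1\geqslant0$. Then $x_2=0$ and $x_1=g^{-1}r_g*v_1$. By localization, the
estimate implies \eqref{eq:exp} for all admissible polynomials, and hence, by
Lemma~\ref{lem:dense}, for all admissible $\varphi$. Lemma~\ref{lem:exp} then
gives $\lambda\geqslant\Lambda(\alpha)$.
\end{proof}

By Remark~\ref{rem:M}, Corollary~\ref{cor:control} applies to every $A$ that is
positive on $[0,T^\beta]$.


\end{document}
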